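\documentclass[11pt,a4paper]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\def\paragraph#1{\subsubsection*{#1}}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mPD}{m_{\mathrm{PD}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\err}{err}

\title[The Price of Approximate Recovery from Pooled Data]{The Price of Approximate Recovery from Pooled Data in the Linear Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

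\begin{document}

\begin{abstract}
In the pooled data problem each of $n$ agents holds a hidden bit that equals one with probability $p$, and a query returns the number of ones in a chosen set of agents. For constant $p$, exact recovery takes $\mPD=2nh(p)/\ln n$ non-adaptive queries to first order. We ask how many queries can be saved if $2\eps k$ errors are allowed, where $k$ is the number of ones. Ignoring a $2\eps$-fraction of the agents saves a $2\eps$-fraction of the queries. The counting bound leaves room for a saving of order $\eps\ln(1/\eps)$.

We prove that ignoring agents is optimal among all non-adaptive designs and all decoders. For every $p\le1/5$ and every $\eps<1/2$ there is a sharp threshold at $(1-2\eps)\mPD$. This is false for $p$ near $1/2$, but its analogue for the squared error holds for every $p$. Adaptive queries do strictly better, and their optimal saving is $(2p/h(p)+o(1))\,\eps\ln\ln(1/\eps)$ as $\eps\to0$. Two rounds attain it, and no number of rounds improves it. The main tools are a dimension-free inequality between conditional entropy and estimation error for linear maps into any abelian group, and a sunflower argument.
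\end{abstract}

\maketitle

\section{Introduction}

This paper is about \emph{approximate recovery} in the \emph{pooled data problem}. There are $n$ agents, and agent $i$ holds a hidden bit $\sigma_i$. The bits are independent and equal one with probability $p$. Together they form the \emph{ground truth} $\sigma\in\{0,1\}^n$. A \emph{query} names a set of agents and returns how many of them hold a one. One has to choose the queries and a decoder, and the cost is the number $m$ of queries.

Hahn-Klimroth, Kaaser and Rau \cite{HKR} studied the goal of \emph{$\eps$-recovery}, in which the estimate may be wrong on $2\eps\|\sigma\|_1$ agents. They showed that a thresholding algorithm needs markedly fewer queries for this goal than for exact recovery. Their result compares two guarantees for one algorithm. We address the question behind it: \emph{how much cheaper is approximate recovery than exact recovery when both the design and the decoder are the best possible?}

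\subsection{Background}
We work in the \emph{linear regime}, where $p\le1/2$ is constant, and with exact query results. Let $h(x)=-x\ln x-(1-x)\ln(1-x)$. Non-adaptive exact recovery has a sharp threshold \cite{ARKZJ,SC} at
\[
\mPD=\frac{2nh(p)}{\ln n}.
\]
Suppose that $\eps$-recovery takes $\alpha\,\mPD$ non-adaptive queries. Two standard arguments give
\begin{equation}\label{eq:old}
1-\frac{h(2\eps p)}{h(p)}\ \le\ \alpha\ \le\ 1-2\eps .
\end{equation}
The left side is the \emph{counting bound}. A query carries about $\frac12\ln n$ nats, and Shannon's rate--distortion theorem says how many nats are needed. The right side is \emph{time sharing}: declare a $2\eps$-fraction of the agents to be zero and recover the others exactly.

As $p\to0$ the two sides of \eqref{eq:old} meet. For constant $p$ they differ for every $\eps\in(0,1/2)$. They even disagree on the order of the saving $1-\alpha$, which could be anything between $\eps$ and $\eps\ln(1/\eps)$.

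There is good reason to suspect that time sharing is wasteful. Pooled queries can compress a list of partial sums down to its entropy (Lemma~\ref{lem:compress}). One can therefore learn a coarse summary of all agents instead of a full description of some of them, and we will see that this sometimes wins. A matching lower bound has to rule out every linear summary, in every dimension.

\subsection{Related Work}
Exact recovery goes back to the coin-weighing problem of Erd\H{o}s and R\'enyi \cite{ER} and Lindstr\"om \cite{Lin}. In the linear regime, the upper bound $\mPD$ is due to El Alaoui et al.\ \cite{ARKZJ}. Scarlett and Cevher \cite{SC} proved the matching lower bound and extended their counting argument to approximate recovery. In the sublinear regime $p=n^{-\Omega(1)}$, the threshold was established in \cite{FL,GHKL}, and an efficient order-optimal algorithm was given in \cite{HM}. Noisy queries are studied in \cite{HK,HKR,LSLM}. Tan et al.\ \cite{TCSV} compute the error of message passing on random designs with $\Theta(n)$ queries.

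For $p=1/2$, partial recovery also appears as the problem of overfitting a test set. Feldman, Frostig and Hardt \cite{FFH} use both a counting bound and exact recovery of a subset. Acharya and Suresh \cite{AS} use majority votes in blocks, and we borrow this idea for an example. These works concern orders of magnitude. To our knowledge, the value of $\alpha$ was not known for any constant $p$ and any $\eps\in(0,1/2)$.

The closest results come from source coding. Massey \cite{Mas} asked whether time sharing is optimal for lossy compression by encoders that are linear over $\mathbb F_2$. Ancheta \cite{Anc} proved this for $p=1/2$. Wu \cite{Wu} recently proved it for all $p$ by bounding the entropy of a Bernoulli measure conditioned on an affine subspace. Integer sums behave differently. No such bound holds for a single subspace, and time sharing is not optimal at $p=1/2$ (Section~\ref{sec:examples}).

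\subsection{Our contribution}
For non-adaptive designs we prove that $\alpha=1-2\eps$ for all $p\le1/5$ and all $\eps<1/2$, with a sharp transition in the success probability. For the squared error we determine the optimal trade-off for every $p$. Both results follow from one inequality (Theorem~\ref{thm:entropy}), which bounds the entropy left by a linear observation in terms of the errors on the single bits.

For adaptive schemes we show that neither side of \eqref{eq:old} gives the right order. The optimal saving is $(2p/h(p)+o(1))\,\eps\ln\ln(1/\eps)$ as $\eps\to0$.

Several of our tools are borrowed. Deleting one summand and applying a variance inequality is familiar from proofs of the monotonicity of Fisher information \cite{MB}. Entropy chain rules have been combined with isoperimetry in coding theory \cite{KKMPSU}. Our strong converse uses blowing-up \cite{AGK} and pinning \cite{Mon,RT}. The adaptive lower bound uses the spread lemma of Alweiss, Lovett, Wu and Zhang \cite{ALWZ}, with a proof adapted from Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ}.

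\paragraph{Outline}
Section~\ref{sec:model} contains the model, the algorithm and the results. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:analysis} contains the proofs. Section~\ref{sec:discussion} discusses limitations and open problems.

\section{Model and Contribution}\label{sec:model}

Throughout, $p\in(0,1/2]$ is fixed and $q=1-p$. Entropies are measured in nats, $d_H$ is the Hamming distance, and w.h.p.\ means with probability $1-o(1)$ as $n\to\infty$. Constants in $O_p(\cdot)$ depend only on $p$.

A query is a vector $a\in\{0,1\}^n$, and its result is $\langle a,\sigma\rangle$. A \emph{scheme} makes $m$ queries and computes an estimate $\tilde\sigma$ from the vector $\hat\sigma$ of results. It is \emph{non-adaptive} if all queries are chosen in advance, and \emph{adaptive} if a query may depend on earlier results. Schemes may be randomized, and their running time is not restricted. In the lower bounds we fix the best outcome of the random choices, so there we may assume that the scheme is deterministic.

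\begin{definition}[$\eps$-recovery \cite{HKR}]
A scheme achieves $\eps$-recovery if $d_H(\sigma,\tilde\sigma)\le2\eps\|\sigma\|_1$.
\end{definition}

The all-zero estimate achieves $\eps=1/2$, so we assume $0<\eps<1/2$.

\subsection{Block Algorithm}\label{sec:algorithm}
The algorithm has a block size $b$ and two parameters $\gamma,\theta\ge0$ with $\gamma+\theta\le1$. It ignores $\gamma n$ agents and arranges $\theta n$ other agents in blocks of size $b$.
\begin{enumerate}
\item[I.] Learn the sum of every block. Abandon the blocks whose sum is exactly one.
\item[II.] Learn the bits of all agents that are neither ignored nor in an abandoned block.
\item[III.] Output the learned bits, and output zero for all other agents.
\end{enumerate}
Steps I and II each take one round of the random queries described in Lemma~\ref{lem:compress}. For $\theta=0$ the algorithm is time sharing, which is non-adaptive.

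\subsection{Formal Results}
Our main theorem gives the threshold for non-adaptive $\eps$-recovery.

\begin{theorem}\label{thm:main}
Fix $0<p\le1/5$, $0<\eps<1/2$ and $\alpha>0$, and let $m=\lfloor\alpha\,\mPD\rfloor$.
\begin{enumerate}
\item If $\alpha>1-2\eps$, some non-adaptive scheme with $m$ queries achieves $\eps$-recovery w.h.p.
\item If $\alpha<1-2\eps$, every non-adaptive scheme with $m$ queries achieves $\eps$-recovery with probability $o(1)$.
\end{enumerate}
\end{theorem}

For real-valued estimates and the squared error, no restriction on $p$ is needed.

\begin{theorem}\label{thm:mse}
Fix $0<p\le1/2$ and $0<\alpha\le1$. The minimum of $\E\|\sigma-\tilde\sigma\|_2^2$ over all non-adaptive schemes with $\lfloor\alpha\,\mPD\rfloor$ queries and $\tilde\sigma\in[0,1]^n$ is
\[
(1-\alpha+o(1))\,npq .
\]
Moreover, if $\alpha<1-2\eps(1-2\eps p)/q$, then every non-adaptive scheme with this many queries achieves $\eps$-recovery with probability $o(1)$.
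\end{theorem}

Thus the non-adaptive saving lies between $2\eps$ and $2\eps/q$ for every $p$. The adaptive saving is larger by an iterated logarithm.

\begin{theorem}\label{thm:adaptive}
For every $0<p\le1/2$ there are $A,\eps_0>0$ such that the following holds for every fixed $\eps<\eps_0$. Let $D=2\eps p$ and $\Lambda=\ln(1/D)$.
\begin{enumerate}
\item A two-round scheme achieves $\eps$-recovery w.h.p.\ with
\[
m\le\frac{2n}{\ln n}\bigl(h(p)-D\ln\Lambda+AD\bigr).
\]
\item Every adaptive scheme with
\[
m\le\frac{2n}{\ln n}\bigl(h(p)-D\ln\Lambda-D\ln\ln\Lambda-AD\bigr)
\]
achieves $\eps$-recovery with probability $o(1)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} needs both non-adaptivity and some bound on $p$, whatever the value of $\eps$.

\begin{proposition}\label{prop:beat}
Let $0<\eps<1/2$. For every $p$, a two-round scheme achieves $\eps$-recovery w.h.p.\ with $\alpha\,\mPD$ queries for some $\alpha<1-2\eps$. If $p$ is close enough to $1/2$, a non-adaptive scheme does so as well.
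\end{proposition}

The non-adaptive lower bounds rest on the following inequality. It has no error term.

\begin{theorem}\label{thm:entropy}
Let $w_1,\dots,w_n$ be elements of an abelian group and let $Y=\sum_i\sigma_iw_i$. Put $M_i=\E\Var(\sigma_i\mid Y)$, and let $\err_i$ be the least error probability of an estimate of $\sigma_i$ from $Y$. Then
\begin{align}
H(\sigma\mid Y)&\le\frac{h(p)}{pq}\sum_{i=1}^nM_i&&\text{for all }p\le1/2,\label{eq:ent2}\\
H(\sigma\mid Y)&\le\frac{h(p)}{p}\sum_{i=1}^n\err_i&&\text{for all }p\le1/5.\label{eq:ent1}
\end{align}
\end{theorem}

Both bounds are equalities when $Y$ reveals some of the bits and nothing else.

\section{Examples}\label{sec:examples}

\paragraph{The size of the gap}
For $p=0.1$ and $\eps=0.05$ the counting bound gives $\alpha\ge0.827$, and the threshold is $0.9$. For $p=0.2$ and $\eps=0.25$ it gives $\alpha\ge0.350$, and the threshold is $0.5$.

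\paragraph{A block with a single one}
Time sharing leaves $h(p)/p$ nats unlearned per error. Now suppose that a block of $b$ agents has sum one. Declaring the block zero costs one error and leaves $\ln b$ nats unlearned. Hence no bound like \eqref{eq:ent1} holds conditionally on a single value of $Y$, with any constant. An adaptive scheme can look for such blocks. Their frequency is roughly $q^b$, so $b$ can be of order $\ln(1/\eps)$. This is where the iterated logarithm comes from.

\paragraph{Majority in a block}
Let $S$ be the sum of a block of $15$ agents. Learning $S$ and assigning the majority bit to the whole block costs $H(S)$ nats. It lowers the expected number of errors from $15p$ to $\E\min\{S,15-S\}$. This beats time sharing if
\begin{equation}\label{eq:majority}
H(S)<\frac{h(p)}p\bigl(15p-\E\min\{S,15-S\}\bigr).
\end{equation}
Every integer random variable satisfies \cite{CT}
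\begin{equation}\label{eq:maxent}
H(S)\le\tfrac12\ln\bigl(2\pi e(\Var S+\tfrac1{12})\bigr).
\end{equation}
At $p=1/2$ this gives $H(S)<2.1$, while the right side of \eqref{eq:majority} equals $15\binom{14}7 2^{-14}\ln2>2.17$. By continuity, \eqref{eq:majority} holds for all $p$ close to $1/2$.

\section{Formal Analysis}\label{sec:analysis}

We first show that a query is worth $\frac12\ln n$ nats, which gives all upper bounds. We then study the posterior of one bit and deduce Theorem~\ref{thm:entropy} by induction. The last two subsections prove the non-adaptive and the adaptive lower bounds.

\subsection{Properties of the Pooling Scheme}
The first lemma is the usual random coding argument (compare \cite{ER,ARKZJ}), applied to block sums.

\begin{lemma}\label{lem:compress}
Fix $b$ and $R'>R\ge0$. Consider disjoint blocks of at most $b$ agents whose vector of sums lies in a known set $\cT$ with $\ln|\cT|\le(R+o(1))n$. Then $m=\lfloor2R'n/\ln n\rfloor$ non-adaptive queries identify this vector w.h.p.
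\end{lemma}

\begin{proof}
Each query contains each block independently with probability $1/2$. Consider a candidate vector that differs from the true one in $s$ blocks. By Erd\H{o}s's Littlewood--Offord bound \cite{Erd}, it gives the same result on one query with probability at most $\binom s{\lfloor s/2\rfloor}2^{-s}\le\min\{1/2,s^{-1/2}\}$. Let $s_0=\lceil n/\ln^3n\rceil$. The expected number of wrong candidates in $\cT$ that fit all results is at most
\[
(n(b+1))^{s_0}2^{-m}+|\cT|\,s_0^{-m/2}=o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:algorithm}
W.h.p.\ the block algorithm makes $(D'+o(1))n$ errors and uses at most $2R'n/\ln n$ queries, where $D'=\gamma p+\theta pq^{b-1}$ and $R'$ is any constant larger than
\[
R=(1-\gamma)h(p)-\theta pq^{b-1}\ln b=h(p)\Bigl(1-\frac{D'}p\Bigr)-\theta pq^{b-1}\Bigl(\ln b-\frac{h(p)}p\Bigr).
\]
\end{lemma}

\begin{proof}
W.h.p.\ $(\theta pq^{b-1}+o(1))n$ blocks are abandoned, and each causes one error. The ignored agents cause $(\gamma p+o(1))n$ errors.

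Let $S$ be the sum of one block. In Step I we apply Lemma~\ref{lem:compress} to the typical vectors of block sums, for which $\ln|\cT|=\theta nH(S)/b+o(n)$. In Step II we apply it with blocks of size one. Now $\cT$ consists of the bit patterns that have the known sums on the remaining blocks and a typical weight on the other agents to be learned. W.h.p.
\[
\ln|\cT|=\frac{\theta n}b\,\E\ln\binom bS-\theta npq^{b-1}\ln b+(1-\gamma-\theta)nh(p)+o(n).
\]
Since $H(S)+\E\ln\binom bS=bh(p)$, the two logarithms add up to $(R+o(1))n$.
\end{proof}

\begin{proof}[Proof of the upper bounds and of Proposition~\ref{prop:beat}]
If $D'<2\eps p$, the algorithm achieves $\eps$-recovery w.h.p. Theorem~\ref{thm:main}(1) follows with $\theta=0$ and $\gamma$ slightly below $2\eps$. For the upper bound in Theorem~\ref{thm:mse}, take $\theta=0$ and $\gamma$ slightly above $1-\alpha$, and output $p$ for the ignored agents.

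For Theorem~\ref{thm:adaptive}(1), let $b$ be the largest integer with $pq^{b-1}\ge D$. Then $\ln b=\ln\Lambda+O_p(1)$ for small $\eps$. Take $\gamma=0$ and choose $\theta$ so that $D'=D(1-1/\Lambda)$. This gives $R=h(p)-D\ln\Lambda+O_p(D)$.

For Proposition~\ref{prop:beat}, fix $0<\theta<\min\{2\eps,1-2\eps\}$ and $b$ with $\ln b>h(p)/p$. Choose $\gamma$ so that $D'$ is slightly below $2\eps p$. Then $R<(1-2\eps)h(p)$. For the non-adaptive claim use $b=15$, learn only the sums of the blocks, and output their majority bits. One application of Lemma~\ref{lem:compress} yields these sums together with the bits of the $(1-\gamma-\theta)n$ other agents. For this scheme, $R-h(p)(1-D'/p)$ equals $\theta/15$ times the left side minus the right side of \eqref{eq:majority}. This is negative for $p$ near $1/2$, and we choose $\gamma$ as before.
\end{proof}

Conversely, a query is worth no more than $\frac12\ln n$ nats.

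\begin{lemma}\label{lem:transcripts}
Consider a deterministic scheme with $m=\Theta(n/\ln n)$ queries. If it is non-adaptive, then $H(\hat\sigma)\le\frac m2\ln n+o(n)$. In general, $\hat\sigma$ lies w.h.p.\ in a fixed set of size $\exp(\frac m2\ln n+o(n))$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:maxent}. For the second, let $a_t$ be the $t$-th query, let $Z_t=\E[\sigma\mid\hat\sigma_1,\dots,\hat\sigma_t]$, and let $\mu_t=\langle a_t,Z_{t-1}\rangle$. Then $\hat\sigma_t-\mu_t=\langle a_t,Z_t-Z_{t-1}\rangle$. Martingale increments are orthogonal, so
\[
\sum_t\E(\hat\sigma_t-\mu_t)^2\le n\sum_t\E\|Z_t-Z_{t-1}\|_2^2\le n^2 .
\]
By the inequalities of Markov and Cauchy--Schwarz, w.h.p.\ the integer vector $(\hat\sigma_t-\lfloor\mu_t\rfloor)_t$ has $\ell_1$-norm at most $m+n\sqrt{m\ln n}=O(m\sqrt n\ln n)$. There are at most $(O(\sqrt n\ln n))^m$ such vectors. Each of them determines $\hat\sigma$, one result after the other.
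\end{proof}

\subsection{The Posterior of a Single Bit}\label{sec:local}
We now work in the setting of Theorem~\ref{thm:entropy} and fix an agent $i$. Let
\[
\phi=\Pr(\sigma_i=1\mid Y),\qquad\bar\phi=1-\phi,\qquad M=M_i=\E[\phi\bar\phi],\qquad H_i=H(\sigma_i\mid Y)=\E h(\phi).
\]
Put $\rho=1-M/(pq)$, and let $\beta=\beta(M)\in[0,p]$ solve $\beta(1-\beta)=M$.

For $j\ne i$ let $M_i^{(j)}=\E\Var(\sigma_i\mid Y,\sigma_j)$. Linearity enters through one observation. Knowing $(Y,\sigma_j)$ is the same as knowing $(Y-\sigma_jw_j,\sigma_j)$, so \emph{revealing agent $j$ is the same as deleting agent $j$}. We will show that a bit with large entropy and small error must profit strongly from such deletions. The total profit is
\[
\cE=\sum_{j\ne i}\bigl(M-M_i^{(j)}\bigr).
\]

We use three standard facts about a function $f$ of independent $\mathrm{Be}(p)$ bits \cite[Theorems 3.1, 5.2 and 4.13]{BLM}. Let $\Var_j$ be the variance over bit $j$ alone, and let $\Ent(f^2)=\E[f^2\ln f^2]-\E f^2\ln\E f^2$. Put
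\[
\ell=\ln(q/p),\qquad L=\ell/(q-p),
\]
with $L=2$ at $p=1/2$. The Efron--Stein inequality and the logarithmic Sobolev inequality state that
\begin{equation}\label{eq:functional}
\Var f\le\sum_j\E\Var_jf,\qquad\Ent(f^2)\le L\sum_j\E\Var_jf .
\end{equation}
The variational formula for entropy states that, for every $G\ge0$,
\begin{equation}\label{eq:variational}
\E[f^2\ln G]\le\Ent(f^2)+\E f^2\cdot\ln\E G .
\end{equation}

We also need two functions on $[0,1]$, defined by continuity at the endpoints:
\[
r(x)=\frac{x\ln(1/x)}{1-x}=\int_0^1\frac{x\,dt}{x+t(1-x)},\qquad s(x)=r(x)+r(1-x).
\]
The integral shows that $r$ is increasing and concave. Hence $s$ is concave and symmetric, and it increases from $1$ to $\ln4$ on $[0,1/2]$. Since the logarithmic mean is at least the geometric mean, $r(x)\le\sqrt x$. Direct calculation gives
\begin{align}
\frac{h(x)}{x(1-x)}&=\ln\frac1{x(1-x)}+s(x)=(1-2x)\ln\frac{1-x}x+2h(x)+s(x),\label{eq:id1}\\
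s(x)&=h(x)+x\,r(x)+(1-x)\,r(1-x),\label{eq:id2}\\
h(x)&=\sum_{l\ge1}\frac{1-(1-4x(1-x))^l}{2l(2l-1)}.\label{eq:id3}
\end{align}

\begin{lemma}\label{lem:three}
We have $H_i\le h(\beta)$ and $\cE\ge\rho M$. Moreover, for every $T\ge0$,
\begin{equation}\label{eq:lsi}
H_i\le L\cE+M\bigl(\ell+\kappa_T+\ln(1+TM/q)\bigr),
\end{equation}
where $\kappa_T=\max_{0\le x\le1}\{2h(x)+s(x)-2\ell x-(1-x)\ln(1+Tx)\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:id3}, $h(x)$ is a concave function of $x(1-x)$. Jensen's inequality gives $H_i\le h(\beta)$.

View $\phi$ as a function of $\sigma$. The posterior $\phi_j=\Pr(\sigma_i=1\mid Y,\sigma_j)$ equals $\Pr(\sigma_i=1\mid Y-\sigma_jw_j)$, so it does not depend on the coordinate $\sigma_j$. Therefore $M-M_i^{(j)}=\E(\phi-\phi_j)^2\ge\E\Var_j\phi$. Writing $\E_1$ and $\E_0$ for expectation given $\sigma_i=1$ and $\sigma_i=0$, we obtain
\begin{equation}\label{eq:dirichlet}
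\cE\ge p\sum_{j\ne i}\E_1\Var_j\bar\phi+q\sum_{j\ne i}\E_0\Var_j\phi .
\end{equation}
Every function $f$ of $Y$ satisfies $p\E_1f=\E[\phi f]$ and $q\E_0f=\E[\bar\phi f]$. In particular, $\E_1\bar\phi=M/p$, $\E_0\phi=M/q$ and $p\E_1\bar\phi^2+q\E_0\phi^2=M$. The Efron--Stein inequality under $\E_1$ and $\E_0$ now gives $\cE\ge M-M^2/p-M^2/q=\rho M$.

To prove \eqref{eq:lsi} we apply \eqref{eq:variational} twice. Under $\E_1$ we have $\phi>0$, and we take $f=\bar\phi$ and $G=(1+T\phi)\bar\phi/\phi$. Then $\E_1G\le(q+TM)/p$. Under $\E_0$ we have $\phi<1$, and we take $f=\phi$ and $G=\phi/\bar\phi$. Then $\E_0G\le p/q$. We add the two bounds with weights $p$ and $q$ and use \eqref{eq:functional} and \eqref{eq:dirichlet}. This yields
\[
\E\Bigl[\phi\bar\phi\Bigl((1-2\phi)\ln\frac{\bar\phi}\phi+\bar\phi\ln(1+T\phi)\Bigr)\Bigr]
\le L\cE+\ell\,\E[\phi\bar\phi(1-2\phi)]+M\ln\Bigl(1+\frac{TM}q\Bigr).
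\]
By \eqref{eq:id1}, the first summand on the left has expectation $H_i-\E[\phi\bar\phi(2h(\phi)+s(\phi))]$. Rearranging gives \eqref{eq:lsi}.
\end{proof}

The first two bounds of the lemma are effective when $Y$ says little about $\sigma_i$, and \eqref{eq:lsi} is effective when it says a lot. Together they cover all cases. Let
\[
c_1=\frac{h(p)}p,\qquad c_2=\frac{h(p)}{pq}.
\]

\begin{lemma}\label{lem:local2}
For all $p\le1/2$ we have $H_i\le c_2(M+\cE)$.
\end{lemma}

\begin{proof}
By \eqref{eq:id1}, $c_2=\ln\frac1{pq}+s(p)>2$. Suppose that $\rho\le1/2$. Then \eqref{eq:id1}, $s(\beta)\le s(p)$ and Lemma~\ref{lem:three} give
\[
H_i\le h(\beta)\le M\Bigl(c_2+\ln\frac1{1-\rho}\Bigr)\le M(c_2+2\rho)\le c_2(M+\cE).
\]

Now let $\rho\ge1/2$, so that $\cE\ge M/2$. We have $\max_x\{h(x)-\ell x\}=\ln(1/q)$ and $1\le s\le\ln4$. Hence $\ell+\kappa_0\le\ln\frac4{pq}\le c_2+\ln4-1$. By \eqref{eq:lsi} with $T=0$, it suffices to show that $c_2-L\ge2(\ln4-1)$. From \eqref{eq:id3} and the series of $\ell$ in $q-p$,
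\[
c_2-L=\sum_{t\ge0}(q-p)^{2t}\Bigl(\sum_{l>t}\frac4{2l(2l-1)}-\frac2{2t+1}\Bigr).
\]
All coefficients are non-negative because $\sum_{l>t}\frac4{(2l+1)(2l-1)}=\frac2{2t+1}$. The coefficient for $t=0$ is $4\ln2-2$, as required.
\end{proof}

\begin{lemma}\label{lem:local1}
If $p\le1/5$ and $M>0$, then $H_i\le c_1\beta\,(1+\cE/M)$.
\end{lemma}

\begin{proof}
Let $g=p^{-1}\ln(1/q)=\sum_{l\ge0}p^l/(l+1)$. Then
\[
c_1=\ell+g,\qquad L=\ell+2r(p/q).
\]
For $p\le1/5$ we have $1\le g\le1.116$ and $c_1\ge5h(1/5)>2.5$. Put $u=\beta/p$ and $z=\beta/q$. Then $z\le u/4$ and $\rho=(1-u)(1-z)$.

\emph{Case 1: $u\ge1/7$.} We use $h(x)/x=\ln(1/x)+1-\sum_{l\ge1}x^l/(l(l+1))$ and $1-u^l\le l(1-u)$. These give
\[
\frac{h(\beta)}\beta-c_1\le\ln\frac1u+(1-u)(g-1).
\]
The function $\ln(1/u)/(1-u)=\int_0^1dt/(u+t(1-u))$ is convex. The inequality
\[
\frac{\ln(1/u)}{1-u}+0.116\le2.5\Bigl(1-\frac u4\Bigr)
\]
holds at $u=1/7$, where the left side is below $2.39$ and the right side exceeds $2.41$. It also holds in the limit $u\to1$, and hence in between. Thus $H_i\le h(\beta)\le c_1\beta(1+\rho)$, and the claim follows from $\cE\ge\rho M$.

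\emph{Case 2: $u\le1/7$.} We first show that $\kappa_7\le1.17$. For every $a>0$ we have the tangent bound $h(x)\le\ln(1+1/a)+x\ln a$. By \eqref{eq:id2}, $r(x)\le\sqrt x$ and $\ell\ge\ln4$, the function maximized in $\kappa_7$ is at most
\[
\Omega_a(x)=3\ln(1+1/a)+3x\ln a+x^{3/2}+(1-x)^{3/2}-x\ln16-(1-x)\ln(1+7x).
\]
Each $\Omega_a$ is convex on $[0,1]$, so its maximum on an interval is attained at an endpoint. The following values, rounded up, prove the bound.
\[
\begin{array}{c|c|c|c}
\text{interval}&a&\Omega_a\text{ at the left end}&\Omega_a\text{ at the right end}\\\hline
{[0,\,0.1]}&19&1.154&1.168\\
{[0.1,\,0.3]}&5&1.161&1.122\\
{[0.3,\,1]}&3/2&1.024&0.977
\end{array}
\]

Now $z\le1/28$, and $\xi=\cE/M$ satisfies $\xi\ge\rho\ge\frac67\cdot\frac{27}{28}>0.82$. By \eqref{eq:lsi} and $M\le\beta$,
\[
H_i/M\le L\xi+\ell+1.17+\ln(1+7z).
\]
On the other hand, $\beta/M\ge1+\beta$ and $c_1\beta=c_1qz\ge2z$, so
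\[
c_1\beta(1+\xi)/M\ge c_1(1+\xi)+3.64z .
\]
The function $\ln(1+7z)-3.64z$ increases on $[0,1/28]$ and stays below $0.094$ there. It therefore suffices to prove that
\[
c_1-\ell+(c_1-L)\xi=g+\bigl(g-2r(p/q)\bigr)\xi\ge1.264 .
\]
Since $2r(p/q)\le2r(1/4)<1\le g$, the left side is at least $1.82g-1.64r(p/q)$. This expression decreases in $p$ on $(0,1/5]$. Indeed, $g'(p)\le g'(1/5)<0.7$ by convexity, and the derivative of $r(p/q)$ is at least $r'(1/4)>1.1$ by concavity. Its value at $p=1/5$ is $9.1\ln(5/4)-\frac{1.64}3\ln4>1.272$.
\end{proof}

\subsection{Non-Adaptive Schemes}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let $\psi(M)=c_2M$ or, if $p\le1/5$, let $\psi(M)=c_1\beta(M)$. We show by induction on $n$ that $H(\sigma\mid Y)\le\Psi$, where $\Psi=\sum_i\psi(M_i)$. The case $n=0$ is trivial.

In both cases $\psi(M)/M$ is non-decreasing, and $M_i^{(j)}\le M_i$. Hence, if $M_i>0$,
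\[
\psi(M_i)-\psi(M_i^{(j)})\ge\frac{\psi(M_i)}{M_i}\bigl(M_i-M_i^{(j)}\bigr).
\]
Lemma~\ref{lem:local2} or Lemma~\ref{lem:local1} now gives
\[
H_i\le\psi(M_i)+\sum_{j\ne i}\bigl(\psi(M_i)-\psi(M_i^{(j)})\bigr).
\]
This also holds if $M_i=0$, when both sides vanish. Put $\Psi^{(j)}=\sum_{i\ne j}\psi(M_i^{(j)})$. Summing over $i$ yields
\[
\sum_j\bigl(H_j+\Psi^{(j)}\bigr)\le n\Psi .
\]
Revealing agent $j$ is the same as deleting it, so the induction hypothesis gives $H(\sigma\mid Y,\sigma_j)\le\Psi^{(j)}$. By the chain rule, $H(\sigma\mid Y)\le H_j+\Psi^{(j)}$ for every $j$. Averaging over $j$ completes the induction.

The first choice of $\psi$ gives \eqref{eq:ent2}. For \eqref{eq:ent1}, note that $\err_i=\E\min\{\phi,\bar\phi\}\le1/2$. Jensen's inequality gives $M_i\le\err_i(1-\err_i)$, and so $\beta(M_i)\le\err_i$.
\end{proof}

Theorem~\ref{thm:entropy} concerns expected errors. The next lemma turns any constant success probability into a bound of this kind.

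\begin{lemma}\label{lem:pinning}
Fix $\delta,\eta>0$ and let $D=2\eps p$. Suppose that a deterministic non-adaptive scheme achieves $\eps$-recovery with probability at least $\delta$. Then there is a set $J$ of at most $\eta n$ agents such that the observation $Y=(\hat\sigma,\sigma_J)$ satisfies $\sum_i\err_i\le(D+o(1))n$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of ground truths on which the scheme makes at most $Dn+n^{2/3}$ errors. For large $n$ it has probability at least $\delta/2$. Let $\sigma'$ be a point of $\mathcal S$ nearest to $\sigma$, and let $U=\sigma-\sigma'\in\{0,\pm1\}^n$. McDiarmid's inequality for the distance to $\mathcal S$ gives $\delta/2\le\exp(-2(\E\|U\|_1)^2/n)$. Thus $\E\|U\|_1=O(\sqrt n)$, and hence $H(U)=o(n)$.

By linearity, $\hat\sigma$ and $U$ determine the results of the queries on $\sigma'$. Running the decoder on these results gives an estimate of $\sigma$ with at most $(D+o(1))n$ expected errors.

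It remains to remove $U$. Start with $J=\emptyset$, and add an agent $i$ as long as one exists with
\[
I(\sigma_i;U\mid\hat\sigma,\sigma_J)>H(U)/(\eta n).
\]
By the chain rule these quantities add up to at most $H(U)$, so the process stops with $|J|\le\eta n$. At that point $I(\sigma_i;U\mid Y)=o(1)$ uniformly in $i$. By Pinsker's inequality, learning $U$ in addition to $Y$ lowers each $\err_i$ by only $o(1)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:mse}]
Lemma~\ref{lem:transcripts} gives
\[
H(\sigma\mid\hat\sigma)\ge(1-\alpha-o(1))\,nh(p).
\]
The lower bound on the squared error follows from \eqref{eq:ent2}.

Suppose that $\eps$-recovery succeeds with probability at least $\delta>0$ for infinitely many $n$. The observation $Y$ of Lemma~\ref{lem:pinning} is linear in $\sigma$, and
\[
H(\sigma\mid Y)\ge(1-\alpha-\eta-o(1))\,nh(p).
\]
If $p\le1/5$, then \eqref{eq:ent1} yields $1-\alpha-\eta\le D/p=2\eps$. For general $p$, concavity gives $\sum_iM_i\le\sum_i\err_i(1-\err_i)\le(D(1-D)+o(1))n$. Then \eqref{eq:ent2} yields $1-\alpha-\eta\le2\eps(1-2\eps p)/q$. Since $\eta>0$ was arbitrary, both claims follow.
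\end{proof}

\subsection{Adaptive Schemes}

\paragraph{Outline}
The possible result vectors of an adaptive scheme define affine subspaces. These are disjoint in all of $\Z^n$, and not only in the cube. Suppose that one of them contains many points close to the scheme's estimate. Among their error sets we find many sunflowers with almost disjoint petals. Flipping all petals of a sunflower at once gives a point of the cube that lies in a translate of the subspace, and the translation is cheap to describe. These points together are far more likely than the points we started from. Since the subspaces are disjoint, this can happen only for result vectors of small total probability.

We find the sunflowers with a fractional form of the spread lemma \cite{ALWZ,MNSZ}. A random set $F\subseteq[n]$ is \emph{$\kappa$-spread} if $\Pr(J\subseteq F)\le\kappa^{-|J|}$ for all $J\subseteq[n]$.

\begin{lemma}\label{lem:spread}
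Let $F$ be a $\kappa$-spread random member of a family $\cF$, and let $t\le\kappa/4$ be a positive integer. Let $W$ contain each element of $[n]$ independently with probability $4t/\kappa$. Then $\E\min_{S\in\cF}|S\setminus W|\le2^{-t}\,\E|F|$.
\end{lemma}

\begin{proof}
We may assume that $W$ contains independent random sets $W_1,\dots,W_t$ of density $\nu=4/\kappa$, all independent of $F$. Let $\pi$ be the law of $F$ and let $V=F\cup W_1$. With respect to the law of $W_1$, the law of $V$ has density
\[
Z(V)=\sum_{S\subseteq V}\pi(S)\nu^{-|S|}.
\]
Hence $\E\ln Z(V)\ge0$. Given $F$ and $W_1$, choose $F'=S\subseteq V$ with probability $\pi(S)\nu^{-|S|}/Z(V)$. Then
\[
\E\bigl[4^{|F\cap F'|}Z(V)\mid F\bigr]=\sum_S\pi(S)\kappa^{|S\cap F|}\le\sum_{J\subseteq F}\kappa^{|J|}\sum_{S\supseteq J}\pi(S)\le2^{|F|}.
\]
Taking logarithms and using Jensen's inequality gives $\E|F\cap F'|\le\frac12\E|F|$.

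The set $F_1=F'\setminus W_1$ lies in $F\cap F'$. Since $F$ is independent of $W_1$, the set $F_1$ is $\kappa$-spread conditionally on $W_1$. We repeat the argument with this conditional law and $W_2$, and so on. After $t$ steps we have a set of the form $S\setminus(W_1\cup\dots\cup W_t)$ with $S\in\cF$, and its expected size is at most $2^{-t}\E|F|$.
\end{proof}

\paragraph{Formal derivation}
We prove Theorem~\ref{thm:adaptive}(2). By adding queries we may assume that $m$ is the largest integer allowed there. Let $\eps$ be small enough that $\Lambda\ge3$, and put
\[
d=\lfloor Dn+n^{2/3}\rfloor,\qquad\lambda=\frac pq,\qquad t=\lceil\log_2(12\Lambda)\rceil,\qquad B=\frac{24e\,t\,d\Lambda}\lambda .
\]
It suffices to show that $d_H(\sigma,\tilde\sigma)\le d$ has probability $o(1)$.

For a possible result vector $y$, let $Q_y$ be the matrix of the queries asked and let $\tilde\sigma_y\in\{0,1\}^n$ be the estimate. Define
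\[
\cL_y=\{x\in\Z^n:Q_yx=y\}.
\]
Then $\hat\sigma=y$ if and only if $\sigma\in\cL_y$. The sets $\cL_y$ are pairwise disjoint, because the first entry in which two result vectors differ answers the same query. Call $y$ \emph{rich} if more than $\sum_{v=0}^dB^v/v!$ points of $\cL_y\cap\{0,1\}^n$ lie within distance $d$ of $\tilde\sigma_y$.

The number of $z\in\Z^n$ with $\|z\|_1\le d$ is at most $2^d\binom{n+d}d\le N$, where $N=(4en/d)^d$. Hence the set of translations
\[
\cD=\bigl\{jz-z':\ j\in\Z,\ 0\le j\le6d\Lambda,\ z,z'\in\Z^n,\ \|z\|_1,\|z'\|_1\le d\bigr\}
\]
has at most $7d\Lambda N^2$ elements. It does not depend on $y$.

\begin{lemma}\label{lem:rich}
If $y$ is rich, then $\Pr(\sigma\in\cL_y+\cD)\ge\frac12\lambda^de^{5d\Lambda}\,\Pr(\sigma=\tilde\sigma_y)$.
\end{lemma}

\begin{proof}
For $S\subseteq[n]$ let $\chi(S)$ be the vector with entries $1-2(\tilde\sigma_y)_i$ for $i\in S$ and zero elsewhere. Adding $\chi(S)$ to $\tilde\sigma_y$ flips the bits in $S$. Since $y$ is rich, there is a $v_0\le d$ for which the family
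\[
\cF=\{S:|S|=v_0,\ \tilde\sigma_y+\chi(S)\in\cL_y\}
\]
has more than $B^{v_0}/v_0!$ members.

For a set $K$ with $|K|\le v_0$, let $\cF_K=\{S\setminus K:K\subseteq S\in\cF\}$ and $v=v_0-|K|$. Choose $K$ maximal under inclusion such that $|\cF_K|>B^v/v!$. Then $v\ge1$. By maximality, the fraction of members of $\cF_K$ that contain a given set of size $l$, where $1\le l\le v$, is at most
\[
\frac{B^{v-l}/(v-l)!}{B^v/v!}\le\Bigl(\frac vB\Bigr)^l .
\]
Thus a uniform member of $\cF_K$ is $(B/v)$-spread.

Let $j=\lfloor6d\Lambda/v\rfloor$, so that $6d\Lambda-d\le jv\le6d\Lambda$. Colour the agents independently. Each agent receives each of the colours $1,\dots,j$ with probability $4tv/B$ and otherwise stays uncoloured. An agent is coloured with probability $4tjv/B\le\lambda/e$.

Let $W_c$ be the class of colour $c$, and choose $S_c\in\cF_K$ to minimize $|S_c\setminus W_c|$. By Lemma~\ref{lem:spread},
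\[
\E\sum_c|S_c\setminus W_c|\le2^{-t}jv\le d/2 .
\]
Hence this sum is at most $d$ with probability at least $1/2$. Let $\cU$ be the family of all sets $U=\bigcup_c(S_c\cap W_c)$ that arise from such colourings. The union is disjoint, so $|U|\ge jv-d\ge5d\Lambda$. With probability at least $1/2$ some $U\in\cU$ is entirely coloured. The union bound gives
\begin{equation}\label{eq:weight}
\frac12\le\sum_{U\in\cU}(\lambda/e)^{|U|}\le e^{-5d\Lambda}\sum_{U\in\cU}\lambda^{|U|}.
\end{equation}

Every $U\in\cU$ is disjoint from $K$. Thus the points $x_U=\tilde\sigma_y+\chi(K)+\chi(U)$ are distinct elements of $\{0,1\}^n$, and
\[
\Pr(\sigma=x_U)\ge\lambda^{d+|U|}\,\Pr(\sigma=\tilde\sigma_y).
\]
We have $\chi(U)=\sum_c\chi(S_c)-z'$, where $z'=\sum_c\chi(S_c\setminus W_c)$ satisfies $\|z'\|_1\le d$. The vector $Q_y\chi(S)$ is the same for all $S\in\cF_K$. Therefore
\[
Q_y\bigl(x_U-(j-1)\chi(S_1)+z'\bigr)=Q_y\bigl(\tilde\sigma_y+\chi(K)+\chi(S_1)\bigr)=y ,
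\]
and so $x_U\in\cL_y+\cD$. Summing over $U$ and using \eqref{eq:weight} proves the lemma.
\end{proof}

Since the sets $\cL_y$ are disjoint,
\[
\sum_y\Pr(\sigma\in\cL_y+\cD)\le\sum_{z\in\cD}\sum_y\Pr(\sigma-z\in\cL_y)\le|\cD| .
\]
The ball of radius $d$ around $\tilde\sigma_y$ has probability at most $N\lambda^{-d}\Pr(\sigma=\tilde\sigma_y)$. Lemma~\ref{lem:rich} and $\ln N=d(\Lambda+O(1))$ now give
\[
\Pr\bigl(\hat\sigma\text{ is rich},\ d_H(\sigma,\tilde\sigma)\le d\bigr)\le14d\Lambda\,N^3\lambda^{-2d}e^{-5d\Lambda}=\exp\bigl(-d(2\Lambda-O_p(1))\bigr).
\]
This is $o(1)$ if $\eps_0$ is small enough.

If $y$ is not rich, at most $\sum_{v\le d}B^v/v!\le(eB/d)^d$ ground truths produce $y$ and lie within distance $d$ of $\tilde\sigma_y$. W.h.p.\ $\hat\sigma$ lies in the set of Lemma~\ref{lem:transcripts}, and $\sigma$ takes a value of probability $\exp(-nh(p)+o(n))$. Consequently,
\[
\Pr\bigl(d_H(\sigma,\tilde\sigma)\le d\bigr)\le o(1)+\exp\Bigl(\frac m2\ln n+d\ln\frac{eB}d-nh(p)+o(n)\Bigr).
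\]
Finally, $d=(D+o(1))n$ and $\ln(eB/d)=\ln\Lambda+\ln\ln\Lambda+O_p(1)$. For a large enough $A=A(p)$ the exponent is $-\Omega(n)$. This proves Theorem~\ref{thm:adaptive}(2).\qed

\section{Discussion and Conclusion}\label{sec:discussion}

The lower bounds apply to every design and every decoder. This includes regular designs and the learned decoders suggested in \cite{HKR}. They remain valid if an agent may join a query up to $n^{o(1)}$ times. Indeed, the entries of the queries matter only in Lemma~\ref{lem:transcripts}, where $\|a_t\|_2^2\le n^{1+o(1)}$ suffices. They also hold under the noisy channel of \cite{HK,HKR}, because noisy results can be simulated from exact ones.

The upper bounds are more limited. They assume exact results, and we do not claim that the thresholds are tight under noise. They are also information-theoretic, since the decoder of Lemma~\ref{lem:compress} searches $\cT$ exhaustively. For $p\le1/5$, however, Theorem~\ref{thm:main} shows that non-adaptive approximate recovery needs no algorithm of its own. Any query-optimal algorithm for exact recovery is query-optimal for $\eps$-recovery when it is run on a subset of the agents.

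\paragraph{Summary}
Allowing $Dn$ errors, with $D$ small, lets a scheme leave some entropy unlearned, and each nat is worth $2/\ln n$ queries. An unrestricted encoder can leave about $\ln(1/D)$ nats per error. Adaptive pooled queries can leave $(1+o(1))\ln\ln(1/D)$. Non-adaptive pooled queries can leave only a constant, which is exactly $h(p)/p$ for $p\le1/5$.

Two questions remain open. The first is the non-adaptive threshold for $\eps$-recovery when $p>1/5$. The value $1/5$ comes from our estimates in Lemma~\ref{lem:local1}, and we do not know at which $p$ time sharing stops being optimal. The second is whether the term $D\ln\ln\Lambda$ in Theorem~\ref{thm:adaptive} can be removed. It comes from the $t$ rounds in Lemma~\ref{lem:spread}, which also cause the logarithmic factor in the known bounds for the sunflower problem.

\end{document}
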